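# THE NORTH POLE PROBLEM FOR WORDS IN RANDOM ORTHOGONAL MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract*

A Haar distributed orthogonal matrix sends the north pole of the unit sphere in $R^p$ to a uniformly distributed point, but a second application of the same matrix tends to bring that point back. Now take several independent Haar matrices, and apply them and their inverses in the order prescribed by a fixed nontrivial word $w$, as in $\Gamma_1^2\Gamma_2^3$ or $\Gamma_1\Gamma_2\Gamma_1^{-1}\Gamma_2^{-1}$. Matrices are again being reused. Does the point again remember where it started? We show that, as $p\to\infty$, bunching survives only if $w$ is a proper power. If it is not, there is a constant $C=C(w)$ such that, for $k\le p/C$, the first $k$ columns of the product have a density, relative to the uniform distribution, which differs from 1 by at most $Ck\,p^{1-\pi(w)}$ at every point. Here $\pi(w)\ge2$ is the primitivity rank of $w$. Thus every event involving $o(p)$ columns, however rare, has asymptotically its Haar probability. When $\pi(w)\ge3$ this holds for a positive fraction of the columns. Products of squares attain the rate, and the fraction must depend on $w$. For a $d$th power and $dk\le p/C$, a corresponding bound compares the columns with those of the $d$th power of a single Haar matrix.

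## 1. Introduction

Products of a few random matrices can stand in for a large supply of independent ones. Marzetta et al (2002) used this idea to construct signal constellations, by applying such products to a fixed matrix with orthonormal columns. They observed that powers behave badly: if $\Gamma$ is Haar distributed on the orthogonal group ${\cal O}_p$ and $x_0=(1,0,\ldots,0)'$ is the north pole, then $\Gamma^2x_0$ and $\Gamma^3x_0$ are not uniform. Eaton and Muirhead (2009) accounted for this by finding the distribution of $U_d=x_0'\Gamma^dx_0$ for $d=2,3$; see also Schröder and Timme (2019). The question behind these results is which products are affected. The error probabilities of a constellation are typically exponentially small in $p$, so a useful answer must control probabilities up to a *factor* close to 1. We give such an answer for every fixed product in large dimension.

Let $w$ be an element of the free group $F$ on letters $z_1,\ldots,z_r$, let $\Gamma_1,\ldots,\Gamma_r$ be independent and Haar distributed on ${\cal O}_p$, and put
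$$W=w(\Gamma_1,\ldots,\Gamma_r).\tag{1.1}$$
The law ${\cal L}(W)$ is invariant under conjugation. Let ${\cal V}_{k,p}$ be the Stiefel manifold of $p\times k$ matrices with orthonormal columns, and let $X_0$ consist of the first $k$ columns of $I_p$. Our subject is ${\cal L}(WX_0)$. For $k=1$ this is the law of the image of the north pole.

We call $w$ a *non-power* if $w\ne1$ and $w$ is not of the form $u^d$ with $d\ge2$. An element of a free group is *primitive* if it belongs to a basis. A primitive $w$ gives an exactly Haar distributed $W$, because Nielsen transformations preserve Haar measure. The *primitivity rank* $\pi(w)$ of Puder (2014) is the least rank of a subgroup of $F$ containing $w$ as a non-primitive element. It is $\infty$ for primitive words, 1 for nontrivial proper powers, and between 2 and $r$ for all other nontrivial words.

**Theorem 1.1:** Let $w$ be a non-power. There is a constant $C=C(w)$ such that, whenever $1\le k\le p/C$, the matrix $WX_0$ has a continuous density $f$ with respect to the uniform distribution on ${\cal V}_{k,p}$, and
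$$\sup_{X\in{\cal V}_{k,p}}|f(X)-1|\le C\,k\,p^{1-\pi(w)}.\tag{1.2}$$

Every nontrivial word is $u^d$ for some non-power $u$ and some $d\ge1$. Theorem 4.4 shows that, for $p\ge C(u)d$, the law of $x_0'Wx_0$ then agrees with that of $U_d$ on every Borel set, up to a factor $1+O(d\,p^{1-\pi(u)})$. So the distributions found by Eaton and Muirhead describe the squares and cubes of all non-powers, right up to the poles. Here are some examples, for large $p$ and $k\le p/C$:

| Word $w$ | $z_1^2$ | $z_1^2z_2^3$ | $z_1z_2z_1^{-1}z_2^{-1}$ | $z_1^2z_2^2z_3^2$ | $z_1z_2^3$ |
|---|---|---|---|---|---|
| $\pi(w)$ | 1 | 2 | 2 | 3 | $\infty$ |
| $\sup\lvert f-1\rvert$ | $\infty$ | $O(k/p)$ | $O(k/p)$ | $O(k/p^2)$ | 0 |

For $w=z_1^2\cdots z_r^2$ with $r\ge2$, the bound (1.2) has the correct order in both $k$ and $p$. Also, no fixed fraction of the columns has a bounded density for all non-powers. Both facts are verified in Section 4.

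A pointwise bound on $f$ requires control of infinitely many Fourier coefficients at once. Section 2 supplies this through an inequality valid for every irreducible character of every compact group. Section 3 brings in the primitivity rank, and Section 4 sums the Fourier series.

Words in random matrices have an extensive literature. For random permutations of $p$ points, Puder and Parzanchevski (2015) showed that a given point returns to itself with probability $p^{-1}(1+O(p^{1-\pi(w)}))$. The case $k=1$ of (1.2) is a spherical analogue. For the classical groups, a *fixed* character as $p\to\infty$ has been studied by Magee and Puder (2019, 2024), Brodsky (2022), Magee and de la Salle (2024) and Ta Shma (2026). For characters of unbounded degree, Avni et al (2024) obtained bounds of the form $|E\chi(W)|\le\chi(1)^{1-\epsilon}$ on unitary groups, covering all nontrivial words and all symmetric powers. They also obtained small ball estimates with a small exponent, and bounded densities for sufficiently high convolution powers of ${\cal L}(W)$. Convolution powers are studied further in arXiv:2612.09211. For non-powers on ${\cal O}_p$, and partitions with at most $\delta(w,\epsilon)p$ rows, we obtain the exponent $-1+\epsilon$; see (4.5). It is this change of sign that gives a bounded density without any convolution.

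## 2. A Character Inequality

In this section and the next, $w$ is a non-power. Conjugating $w$ changes neither ${\cal L}(W)$ nor $\pi(w)$, so we take $w$ cyclically reduced, of length $n$, and discard letters that do not occur.

Let $S$ be the cycle with $n$ edges that spells $w$. Each edge $e$ has a label in $\{1,\ldots,r\}$, a source $s(e)$ and a target $t(e)$. It points forward for a letter $z_i$ and backward for $z_i^{-1}$. Because $w$ is cyclically reduced, distinct edges with the same label have distinct sources and distinct targets. We use the following "stacking" theorem of Louder and Wilton (2017).

**Theorem 2.1:** The vertices of $S$ can be linearly ordered so that, for any two edges $e,e'$ with the same label, $s(e)<s(e')$ if and only if $t(e)<t(e')$.

This also orders the edges of each label. We speak of lower and higher vertices or edges.

We also need an elementary inequality. Let $g$ be a real function on the edges of $S$, and let $e_v,e_v'$ be the edges meeting at the vertex $v$. The total variation of $g$ around the cycle is at least $2(\max g-\min g)$, so
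$$\sum_v\min\{g(e_v),g(e_v')\}\le\sum_e g(e)-(\max g-\min g).\tag{2.1}$$
Stackings have been used to bound Euler characteristics and, by Shomroni and Ta Shma (2026), polymatroid ranks. Here they are used to bound operator norms.

**Theorem 2.2:** Let $\chi$ be an irreducible character of a compact group $G$, and let $W$ be the non-power $w$ evaluated at independent Haar elements of $G$. If $z_i$ occurs $a_i$ times in $w$ and $z_i^{-1}$ occurs $b_i$ times, then
$$|E\chi(W)|\le{1\over\chi(1)}\prod_{i=1}^r\int_G\chi(g)^{a_i}\,\overline{\chi(g)}^{\,b_i}\,dg.\tag{2.2}$$

**Proof:** Let $\rho$ be a unitary matrix representation with character $\chi$. Put $\rho_e=\rho$ for forward edges and $\rho_e=\bar\rho$ for backward edges. Then
$$\chi(W)=\sum_\alpha\prod_e\rho_e(\Gamma_{{\rm label}(e)})_{\alpha(s(e)),\,\alpha(t(e))},$$
where $\alpha$ ranges over the maps from the vertices of $S$ to $\{1,\ldots,\chi(1)\}$.

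Let $e_1<\cdots<e_m$ be the edges with label $i$. The expectation of $\rho_{e_1}(\Gamma_i)\otimes\cdots\otimes\rho_{e_m}(\Gamma_i)$ is the orthogonal projection onto the invariant vectors. If ${\cal B}_i$ is an orthonormal basis of these, then $|{\cal B}_i|$ is the $i$th integral in (2.2), and
$$E\chi(W)=\sum_{u_1\in{\cal B}_1,\ldots,u_r\in{\cal B}_r}\ \sum_\alpha\prod_{i=1}^r u_i(\alpha\circ s)\,\overline{u_i(\alpha\circ t)}.\tag{2.3}$$
It suffices to choose the bases so that each inner sum has modulus at most $1/\chi(1)$.

Start with the trivial representation $H_0$, and successively decompose $H_{j-1}\otimes\rho_{e_j}$ into orthogonal irreducible summands $H_j$. The sequences of choices for which $H_m$ is trivial give an orthonormal basis of the invariants. Write the inclusion of $H_j$ as $\xi\mapsto\sum_aA_{e_j}(a)\xi\otimes\epsilon_a$, where the $\epsilon_a$ are the coordinate vectors and $A_{e_j}(a):H_j\to H_{j-1}$. The basis vector is then
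$$u(\alpha_1,\ldots,\alpha_m)=A_{e_1}(\alpha_1)\cdots A_{e_m}(\alpha_m).$$
For $e=e_j$,
$$\sum_aA_e(a)^*A_e(a)=I,\qquad\sum_aA_e(a)A_e(a)^*=q(e)I,\qquad q(e)={\dim H_j\over\dim H_{j-1}}.\tag{2.4}$$
The first identity says that the inclusion is isometric. The second follows from Schur's lemma on taking traces. Since $H_1\cong\rho_{e_1}$ and $H_{m-1}\cong\bar\rho_{e_m}$,
$$q(e_1)=\chi(1),\qquad q(e_m)=1/\chi(1),\qquad\prod_jq(e_j)=1.\tag{2.5}$$

Fix $u_1,\ldots,u_r$. The product in (2.3) consists of $2r$ matrix products, which we place in $2r$ tensor slots indexed by $(i,s)$ and $(i,t)$. The index $\alpha(v)$ occurs in exactly two matrices, and these lie in different slots because $w$ is cyclically reduced. By Theorem 2.1, the matrices in every slot appear in the order of their vertices. Hence the inner sum in (2.3) equals the product $\prod_vT_v$, taken in that order. Here $T_v$ acts on two slots as
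$$\sum_aA_{e_v}(a)\otimes A_{e_v'}(a),$$
with complex conjugation in target slots, and acts as the identity on the others.

Writing this sum as a block row times a block column gives
$$\Bigl\|\sum_aA(a)\otimes B(a)\Bigr\|\le\Bigl\|\sum_aA(a)A(a)^*\Bigr\|^{1/2}\Bigl\|\sum_aB(a)^*B(a)\Bigr\|^{1/2}.$$
The two slots can be interchanged, so (2.4) yields $\|T_v\|\le\min\{q(e_v),q(e_v')\}^{1/2}$. Apply (2.1) to $g={1\over2}\log q$. By (2.5), $\prod_v\|T_v\|\le1/\chi(1)$, as required. ∎

Equality holds in (2.2) for the commutator $z_1z_2z_1^{-1}z_2^{-1}$.

We now specialize to ${\cal O}_p$. The standard facts that follow are in Weyl (1946) and Goodman and Wallach (2009). Let $\lambda$ be a partition with $\ell$ boxes and at most $p/2$ rows. Write $\lambda_i$ for its row lengths and $\lambda_j^*$ for its column lengths. A tensor in $(R^p)^{\otimes\ell}$ is *traceless* if the contraction of any two indices gives zero. The Young symmetrizer of $\lambda$, applied to the traceless tensors, gives an irreducible representation $V_\lambda$ with real character $\chi_\lambda$ and dimension $d_\lambda$. The invariants in any tensor power of $R^p$ are spanned by the products of Kronecker deltas $\delta_\sigma$ associated with pairings $\sigma$ of the indices.

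If $\lambda$ has at most $k$ rows, define
$$R=R_k(\lambda)=\prod_{(i,j)\in\lambda}\Bigl(1+{k\over k+j}\Bigr),\tag{2.6}$$
where $(i,j)$ denotes the box in row $i$ and column $j$. Since $1+1/j\le(1+k/(k+j))^2$, every nonempty $\lambda$ satisfies
$$R\ge3/2,\qquad\ell\le\prod_i(1+\lambda_i)\le R^2.\tag{2.7}$$

**Lemma 2.3:** For $m\ge1$ we have $\int\chi_\lambda(g)^m\,dg\le R^{36m^2}$. Consequently, for every $p\ge2\lambda_1^*$,
$$d_\lambda\,|E\chi_\lambda(W)|\le R^{36n^2}.\tag{2.8}$$

**Proof:** Let $h\le k$ be the number of diagonal boxes of $\lambda$. By Pieri's rules, $V_\lambda$ embeds in
$$\bigotimes_{i=1}^h\Bigl({\rm Sym}^{\lambda_i}R^p\otimes{\textstyle\bigwedge}^{\lambda_i^*-h}R^p\Bigr).$$
The $m$th tensor power of this space has $2m$ factors at each level $i$. A pairing of its indices determines a multigraph on these factors, and pairings with the same multigraph give the same invariant up to sign.

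The multigraph is determined by specifying, for each factor at level $i$, the number of edges joining it to each of the $2mi$ factors at levels at most $i$, itself included. Therefore
$$\int\chi_\lambda^m\,dg\le\prod_{i=1}^h\left[{\lambda_i+2mi\choose\lambda_i}{\lambda_i^*+2mi\choose\lambda_i^*}\right]^m.\tag{2.9}$$
For $i\le h$, both $\lambda_i$ and $\lambda_i^*$ are at least $i$. For $x\ge i$,
$${x+2mi\choose x}={(2m+1)i\choose i}\prod_{j=i+1}^x\Bigl(1+{2mi\over j}\Bigr)\le(9m)^i\prod_{j=i+1}^x\Bigl(1+{4mk\over k+j}\Bigr).$$

Put $\phi(j)=1+18mk/(k+j)$, so that $\phi(j)\ge9m$ for $j\le k$. The first binomial coefficient in (2.9) is at most $\prod_{j\le\lambda_i}\phi(j)$. The second is at most $(9m)^{\lambda_i^*}\le\phi(i)^{\lambda_i^*}$. Thus (2.9) is at most $\prod_{(i,j)\in\lambda}\phi(j)^{2m}$, which is at most $R^{36m^2}$ by Bernoulli's inequality. Theorem 2.2 now gives (2.8). ∎

## 3. The Effect of the Primitivity Rank

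Here we improve (2.8) by a factor $p^{2-\pi(w)}$, first for fixed $\lambda$ and then uniformly. We assume that $w$ is not primitive.

A *folded quotient* of $S$ is a quotient graph $Y$, with labels and directions preserved, in which distinct edges with the same label have distinct sources and distinct targets. There are finitely many. Write $Y'\le Y$ if $Y$ is a further quotient of $Y'$. The greatest one is the graph with a single vertex and $r$ edges. The rank ${\rm rk}\,Y$ of a connected graph is one plus its number of edges minus its number of vertices.

We use the following facts from Stallings (1983). Any quotient of $S$ can be folded to a least folded quotient, without increasing its rank. For folded $Y$, the fundamental group is a subgroup $H_Y$ of $F$, of rank ${\rm rk}\,Y$, which contains $w$. If $Y'\le Y$ then $H_{Y'}\subset H_Y$.

Let $\tilde S$ be an $\ell$-sheeted cover of $S$, not necessarily connected, and let $N=n\ell$ be its number of edges. Let ${\cal M}(Y)$ be the set of pairings of the edges of $\tilde S$ in which paired edges have the same image in $Y$. All pairings below preserve labels. Write $Y(\sigma_0,\ldots,\sigma_j)$ for the least $Y$ such that ${\cal M}(Y)$ contains all the listed pairings.

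Given pairings $\sigma$ and $\tau$, join the sources of $\sigma$-paired edges and join the targets of $\tau$-paired edges. Each vertex of $\tilde S$ is joined twice, so the vertices fall into closed loops. Let $\omega(\sigma,\tau)$ be the number of loops. Call $\sigma$ *reduced* if it never pairs two edges lying over the same edge of $S$.

The next lemma is a case of the dependence theorem of Louder and Wilton (2022). We include a short version of their argument.

**Lemma 3.1:** If $\sigma$ is reduced, then
$$\omega(\sigma,\sigma)-N/2\le2-\ell-{\rm rk}\,Y(\sigma).\tag{3.1}$$

**Proof:** Gluing the edges of $\tilde S$ according to $\sigma$ gives a graph with $\omega(\sigma,\sigma)$ vertices and $N/2$ edges. For each vertex or edge $c$ of $S$, now also identify the $\ell$ cells over $c$. The result is a quotient $Z$ of $S$ which folds to $Y(\sigma)$.

Make these further identifications from the lowest $c$ to the highest, separately for the vertices and for the edges of each label. Let $\nu(c)$ be the number of classes occupied by the cells over $c$ just before their turn. That turn removes $\nu(c)-1$ classes, so
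$$\omega(\sigma,\sigma)-N/2=1-{\rm rk}\,Z+\sum_v\nu(v)-\sum_e\nu(e).\tag{3.2}$$

Suppose two edges over $e$ are identified before the turn of $e$. They are then connected by a chain of $\sigma$-pairs and of identifications over lower edges. By Theorem 2.1, their sources are identified before the turn of $s(e)$, and their targets before the turn of $t(e)$. Hence $\nu(v)\le\nu(e)$ whenever $v$ is an endpoint of $e$. In view of (2.1) and (3.2), it remains to find edges with $\nu=\ell$ and with $\nu=1$.

The lowest edge of any label has $\nu=\ell$, since $\sigma$ is reduced.

For the other value, form the multigraph whose nodes are the edges of $S$ and whose links are the pairs of $\sigma$. It has no loops and no isolated nodes. Choose an end block $B$ of one of its components. Then $B$ has at least two nodes, remains connected when any one node is removed, and contains at most one cut node of the component. Either its highest or its lowest node is therefore not a cut node. By reversing the order of Theorem 2.1 from the outset if necessary, we may assume it is the highest, $e$ say. All links at $e$ end in $B-e$, which is connected and consists of lower nodes. Thus $\nu(e)=1$. ∎

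The use of traceless tensors in the next proof follows Magee (2025) and Magee and de la Salle (2024). Grouping terms by folded quotients follows Puder and Parzanchevski (2015).

**Lemma 3.2:** For a fixed partition $\lambda$ with $\ell\ge1$ boxes, $E\chi_\lambda(W)=O(p^{2-\ell-\pi(w)})$ as $p\to\infty$.

**Proof:** Let $\Pi$ be the orthogonal projection onto the traceless tensors. The character $\chi_\lambda$ is a linear combination, with coefficients independent of $p$, of the functions $\psi(g)={\rm tr}(\gamma\,\Pi\,g^{\otimes\ell})$, where $\gamma$ permutes the tensor factors. Each has Haar mean zero. Fix $\gamma$, and let $\tilde S$ be the cover whose sheets are joined according to $\gamma$.

For a folded quotient $Y$, place independent Haar matrices on its edges. Let $M(Y)$ be the expectation of $\psi$ at their product along $w$. For the greatest $Y$, this is $E\psi(W)$.

In the trace defining $M(Y)$, insert a copy of $\Pi$ at every vertex of $S$; this changes nothing. Each edge $e$ of $\tilde S$ then contributes a matrix entry, with an index $\alpha(e)$ at its source and an index $\beta(e)$ at its target. Averaging is projection onto the span of the $\delta_\sigma$ with $\sigma\in{\cal M}(Y)$. For large $p$ this gives the Weingarten formula (Collins and Śniady (2006))
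$$M(Y)=\sum_{\sigma,\tau\in{\cal M}(Y)}G_Y^{-1}(\sigma,\tau)\,T(\sigma,\tau).\tag{3.3}$$
Here $G_Y$ is the Gram matrix of these $\delta_\sigma$. The number $T(\sigma,\tau)$ is the contraction of $\delta_\sigma(\alpha)\delta_\tau(\beta)$ with the $n$ copies of $\Pi$, and it does not depend on $Y$.

We claim that
$$T(\sigma,\tau)=0\ \hbox{ unless $\sigma$ is reduced},\qquad T(\sigma,\tau)=O(p^{\omega(\sigma,\tau)}).\tag{3.4}$$
The first assertion holds because a contraction of two indices annihilates $\Pi$.

For the second, let $Q_{ab}$ contract positions $a$ and $b$ and put a Kronecker delta in their place, and let $Q=\sum_{a<b}Q_{ab}$. The kernel of this nonnegative operator is the space of traceless tensors. Hence $\Pi=\prod_\theta(I-Q/\theta)$, the product being over the distinct nonzero eigenvalues of $Q$. The orthogonal complement of the kernel consists of representations $V_\mu$ with $\ell-2j$ boxes, $j\ge1$. On such a component the Casimir identity (see Nazarov (1996)) reads
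$$Q=j(p-1)+\sum_{a<b}(a\ b)-\sum_{(a,b)\in\mu}(b-a),$$
where $(a\ b)$ is a transposition. So there are boundedly many $\theta$, each at least $p-O(1)$.

With every $\Pi$ replaced by $I$, the contraction would equal $p^{\omega(\sigma,\tau)}$. Each inserted $Q_{ab}$ reconnects two strands, so it creates at most one additional loop, and it comes with a coefficient $O(1/p)$. This proves (3.4).

Next, $G_Y(\sigma,\tau)=p^{N/2-\Delta(\sigma,\tau)}$, where $N/2-\Delta(\sigma,\tau)$ is the number of components of the union of the two pairings. A Neumann series in (3.3) gives
$$M(Y)=\sum(-1)^j\,p^{-N/2-h}\,T(\sigma_0,\sigma_j),\qquad h=\sum_{i=1}^j\Delta(\sigma_{i-1},\sigma_i).\tag{3.5}$$
The sum is over all sequences $\sigma_0,\ldots,\sigma_j$ in ${\cal M}(Y)$, $j\ge0$, whose consecutive terms are distinct. The number of sequences with a given $h$ grows at most exponentially in $h$, so the series converges absolutely for large $p$. Let $\Lambda(Y)$ be the sum of the terms with $Y(\sigma_0,\ldots,\sigma_j)=Y$. Then
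$$M(Y)=\sum_{Y'\le Y}\Lambda(Y').\tag{3.6}$$

We now show that
$$\Lambda(Y)=O(p^{2-\ell-{\rm rk}\,Y}).\tag{3.7}$$
A *switch* replaces two pairs $\{e,e'\},\{c,c'\}$ by $\{e,c\},\{e',c'\}$. One can pass from $\sigma$ to $\tau$ by $\Delta(\sigma,\tau)$ switches, each within a component of their union. So a sequence contributing to $\Lambda(Y)$ can be refined to a sequence of single switches $\sigma_0=\tau_0,\tau_1,\ldots,\tau_h=\sigma_j$ with $Y(\tau_0,\ldots,\tau_h)=Y$.

Put $Y_i=Y(\tau_0,\ldots,\tau_i)$. Each loop of $(\sigma_0,\tau_i)$ maps to a single vertex of $Y_i$. There are two possibilities for the next switch.

1. The vertices $t(e)$ and $t(c)$ lie in the same loop. Since $Y_i$ is folded, $e$ and $c$ already have the same image in it. Then $Y_{i+1}=Y_i$, and the number of loops rises by at most one.

2. They lie in different loops. These loops merge. The graph $Y_{i+1}$ arises by identifying two vertices of $Y_i$ and folding, so the rank rises by at most one.

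Thus $\omega(\sigma_0,\tau_i)-i+{\rm rk}\,Y_i$ never increases. When $\sigma_0$ is reduced, Lemma 3.1 therefore gives
$$\omega(\sigma_0,\sigma_j)-N/2-h\le2-\ell-{\rm rk}\,Y.$$
By (3.4), every term of $\Lambda(Y)$ has the order stated in (3.7). The terms with $h$ above a suitable constant also have this order in total, since $\omega\le N$. This proves (3.7).

Finally, suppose that $w$ is primitive in $H_Y$. By the Kurosh subgroup theorem it is primitive in $H_{Y'}$ for every $Y'\le Y$. The product along $w$ in $Y'$ is then Haar distributed, so $M(Y')=0$. Induction in (3.6) gives $\Lambda(Y)=0$. For every other $Y$ we have ${\rm rk}\,Y\ge\pi(w)$, and the lemma follows from (3.6) and (3.7). ∎

The constant in Lemma 3.2 depends on $\lambda$. We make the estimate uniform by combining it with (2.8), using the polynomial method of Chen et al (2024).

**Theorem 3.3:** There is a constant $\kappa=\kappa(w)\ge1$ such that, for $p\ge2k$ and every nonempty $\lambda$ with at most $k$ rows,
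$$d_\lambda\,|E\chi_\lambda(W)|\le R_k(\lambda)^\kappa\,p^{2-\pi(w)}.\tag{3.8}$$

**Proof:** Fix $\lambda$ and $k$, and put $N=n\ell$, $D=N(2N+1)$ and $J=R^{36n^2}$.

For $p\ge2\ell$, the character $\chi_\lambda(g)$ is a linear combination, independent of $p$, of products $\prod_j{\rm tr}\,g^{a_j}$ with $\sum a_j\le\ell$ (Weyl (1946)). In particular, $d_\lambda$ is a polynomial in $p$ of degree at most $\ell$. The Gram matrix of the pairings of $2m$ indices has eigenspaces independent of $p$. Its eigenvalues are $\prod_{(i,j)\in\mu}(p+2j-i-1)$, where $\mu$ ranges over the partitions of $m$ (Collins and Matsumoto (2009)). By the Weingarten formula,
$$d_\lambda\,E\chi_\lambda(W)\prod_{c=-N}^N(p+c)^N$$
therefore agrees with a polynomial in $p$ for $p\ge N$. By (2.8) its degree is at most $D$. Thus
$$d_\lambda\,E\chi_\lambda(W)={P(1/p)\over\prod_{c=1}^N(1-c^2/p^2)^N},\tag{3.9}$$
where $P$ is a polynomial of degree at most $D$. By Lemma 3.2, $P$ vanishes at 0 to order at least $\pi(w)-2$.

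Let $p_0=4D^2$. For integers $p\ge p_0$ the denominator in (3.9) lies in $[1/2,1]$, so $|P(1/p)|\le J$. Let $\|\cdot\|$ be the supremum norm on $[0,1/p_0]$. Markov's inequality for polynomials gives $\|P'\|\le2D^2p_0\|P\|$. Every point of the interval is within $p_0^{-2}$ of some $1/p$ with $p\ge p_0$. Hence $\|P\|\le J+{1\over2}\|P\|$, that is, $\|P\|\le2J$.

Taylor's theorem and repeated use of Markov's inequality now give
$$d_\lambda\,|E\chi_\lambda(W)|\le4J\,(8D^4/p)^{\pi(w)-2}$$
for $p\ge p_0$. For $p<p_0$ this inequality follows directly from (2.8). Since $D\le3n^2\ell^2$, the bounds (2.7) give (3.8). ∎

## 4. The North Pole Distribution

Let $g_m(\lambda)$ be the dimension of the irreducible representation of the unitary group $U(m)$ with highest weight $\lambda$. Let $K\cong{\cal O}_{p-k}$ be the stabilizer of $X_0$, so that ${\cal V}_{k,p}={\cal O}_p/K$. For $p>2k$, the irreducible representations having a nonzero $K$-fixed vector are the $V_\lambda$ with at most $k$ rows. The fixed subspace has dimension $g_k(\lambda)$ (Gelbart (1974), Goodman and Wallach (2009)).

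**Lemma 4.1:** If $\kappa\ge1$ and $1\le k\le p/2^{\kappa+5}$, then
$$\sum_\lambda{g_k(\lambda)\over d_\lambda}\,R_k(\lambda)^\kappa\le2^{\kappa+4}\,{k\over p},\tag{4.1}$$
the sum being over the nonempty partitions with at most $k$ rows.

**Proof:** Put $m=\lfloor p/2\rfloor$, $a=2^\kappa k$ and $b=m-k$. Under $U(m)\subset{\cal O}_p$, a highest weight vector of $V_\lambda$ generates a representation of dimension $g_m(\lambda)$. So $d_\lambda\ge g_m(\lambda)$, and the hook content formula gives
$${g_k(\lambda)\over d_\lambda}\le\prod_{(i,j)\in\lambda}{k+j-i\over m+j-i}\le\prod_{(i,j)\in\lambda}{k+j\over b+j}.\tag{4.2}$$
Since $(1+x)^\kappa\le1+(2^\kappa-1)x$ on $[0,1]$,
$$R_k(\lambda)^\kappa\le\prod_{(i,j)\in\lambda}{a+j\over k+j}.\tag{4.3}$$

The summand in (4.1) is therefore at most $\prod_i\theta_{\lambda_i}$, where $\theta_x=\prod_{j=1}^x(a+j)/(b+j)$. The identity
$$(b-a-1)\theta_x=(a+x)\theta_{x-1}-(a+x+1)\theta_x$$
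telescopes. Our assumption gives $b-a-1\ge p/4$, so
$$\Theta=\sum_{x\ge1}\theta_x\le{a+1\over b-a-1}\le{8a\over p}\le{1\over4}.$$
Summing over all nonempty partitions gives $\prod_{x\ge1}(1-\theta_x)^{-1}-1\le2\Theta$, which proves (4.1). ∎

**Proof of Theorem 1.1:** If $w$ is primitive then $f=1$. Otherwise take $\kappa$ from Theorem 3.3 and put $C=2^{\kappa+5}$.

Let $\rho_\lambda$ denote the action on $V_\lambda$, and let $P_\lambda$ be the projection onto its $K$-fixed vectors. Conjugation invariance and Schur's lemma give $E\rho_\lambda(W)=d_\lambda^{-1}E\chi_\lambda(W)\,I$. The Fourier series of ${\cal L}(WX_0)$ is therefore
$$f(gX_0)=1+\sum_{\lambda\ne\emptyset}E\chi_\lambda(W)\ {\rm tr}\bigl(\rho_\lambda(g)P_\lambda\bigr).\tag{4.4}$$
The trace has modulus at most $g_k(\lambda)$. By Theorem 3.3 and Lemma 4.1, the sum converges absolutely and uniformly, and its modulus is at most $Ck\,p^{1-\pi(w)}$. A finite measure is determined by its Fourier coefficients, so the continuous function (4.4) is the density of $WX_0$. ∎

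The same estimates give the Fourier bound mentioned in Section 1. Let $0<\epsilon\le1$ and take $\kappa=36n^2/\epsilon$ in (4.3). When $a\le b$, (4.2) and (4.3) show that $R^\kappa\le d_\lambda$. By (2.8), for each non-power $w$ there is a $\delta=\delta(w,\epsilon)>0$ such that
$$|E\chi_\lambda(W)|\le d_\lambda^{-1+\epsilon}\tag{4.5}$$
for every $\lambda$ with at most $\delta p$ rows, however long the rows are.

To treat proper powers we must follow a frame through several applications of one matrix. Below, $\Gamma$ is Haar distributed on ${\cal O}_p$.

**Lemma 4.2:** Suppose that $A\in{\cal O}_p$ has a conjugation invariant law, that $dk<p$, and that the first $dk$ columns of $A$ have a continuous density lying in $[1-\epsilon,1+\epsilon]$. Then for every Borel set $B\subset{\cal V}_{k,p}$,
$$|P(A^dX_0\in B)-P(\Gamma^dX_0\in B)|\le\epsilon\,P(\Gamma^dX_0\in B).\tag{4.6}$$

**Proof:** First suppose that $A$ has a continuous density $\varphi$ on ${\cal O}_p$. For a subspace $L$ of dimension at most $dk$, let $K_L$ be the subgroup fixing $L$ pointwise. Then
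$$1-\epsilon\le\int_{K_L}\varphi(gh)\,dh\le1+\epsilon\qquad\hbox{for all }g.\tag{4.7}$$
For the span of the first $dk$ coordinate vectors this is the hypothesis. It extends to other subspaces of that dimension by conjugation, and to smaller ones by averaging.

Reveal $\Gamma X_0,\Gamma^2X_0,\ldots,\Gamma^dX_0$ in turn. Each step reveals the action of $\Gamma$ on vectors that are already known. So the final conditional distribution of $\Gamma$ is uniform on a coset of $K_L$, where $L$ is spanned by the columns of $X_0,\ldots,\Gamma^{d-1}X_0$. By (4.7), the conditional mean of $\varphi(\Gamma)$ is within $\epsilon$ of 1. This gives (4.6).

In general, multiply $A$ on the left by an independent matrix with a continuous, conjugation invariant density concentrated near $I_p$. The hypotheses are preserved, and the product has a continuous density. Let the multiplier tend to $I_p$. The inequalities pass to the limit for nonnegative continuous test functions, and hence hold for Borel sets. ∎

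**Lemma 4.3:** For fixed $p\ge3$ and $d\ge2$, there is a $c>0$ such that $P(\|\Gamma^dx_0-x_0\|\le3\epsilon)\ge c\,\epsilon^{p-2}$ for all small $\epsilon$.

**Proof:** By invariance we may replace $x_0$ with an independent uniform point $x$. Condition on $\det\Gamma=(-1)^{p+1}$, so that 1 is an eigenvalue.

If $p$ is even and $d=2$, then $-1$ is also an eigenvalue, and $\Gamma^2$ fixes a plane pointwise. The point $x$ lies within $\epsilon$ of that plane with probability of order $\epsilon^{p-2}$.

In all other cases, Weyl's integration formula shows that the density of eigenangles is positive at $2\pi/d$. So with probability at least a constant times $\epsilon$, there is a three-dimensional invariant subspace on which $\|\Gamma^d-I\|\le\epsilon$. The point $x$ lies within $\epsilon$ of it with probability of order $\epsilon^{p-3}$. ∎

**Theorem 4.4:** Let $w=u^d$, where $u$ is a non-power and $d\ge1$, and let $C=C(u)$ be as in Theorem 1.1. If $dk\le p/C$, then for every Borel set $B\subset{\cal V}_{k,p}$,
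$$|P(WX_0\in B)-P(\Gamma^dX_0\in B)|\le C\,dk\,p^{1-\pi(u)}\,P(\Gamma^dX_0\in B).\tag{4.8}$$
For fixed $w$ and all sufficiently large $p$, the point $Wx_0$ has a bounded density on the sphere if and only if $d=1$.

**Proof:** If $u$ is primitive the two laws coincide. Otherwise apply Theorem 1.1 to $u$ with $dk$ columns, and then apply Lemma 4.2. This proves (4.8).

For $d=1$ the density of $Wx_0$ is bounded by Theorem 1.1. For $d\ge2$, take $k=1$ and $p$ so large that the relative error in (4.8) is at most $1/2$. By Lemma 4.3, a cap of radius $3\epsilon$ about $x_0$ has probability at least $c\,\epsilon^{p-2}/2$. Its uniform measure is of order $\epsilon^{p-1}$, so no density can be bounded. ∎

We can now check the two sharpness assertions of Section 1. First let $w=z_1^2\cdots z_r^2$ with $r\ge2$, so that $\pi(w)=r$ (Puder (2014)). Each $V_\lambda$ is real, so $E\rho_\lambda(\Gamma^2)=I/d_\lambda$ and $E\chi_\lambda(W)=d_\lambda^{1-r}$. Every term of (4.4) is then positive at $g=I_p$. The partition with one box alone gives
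$$f(X_0)-1\ge k\,p^{1-\pi(w)}.$$

Next let $w=[\cdots[[z_1,z_2],z_2],\ldots,z_2]$ be the iterated commutator with $m\ge2$ entries. A nontrivial commutator is a non-power (Schützenberger (1959)). Fix $p$. With probability of order $\epsilon^{p(p-1)}$, both $\Gamma_1$ and $\Gamma_2$ are within $\epsilon$ of $I_p$ in operator norm, and then $\|W-I_p\|\le(2\epsilon)^m$. Since $\dim{\cal V}_{k,p}\ge k(p-1)/2$, the matrix $WX_0$ has no bounded density when $2p/m<k\le p$. So the admissible fraction of columns must depend on the word.

Our results give no lower bound on $\sup|f-1|$ for a general non-primitive word. We conjecture that $Wx_0$ is exactly uniform for all large $p$ only when $w$ is primitive, but the arguments above do not establish this.

## References

Avni, N., Glazer, I. and Larsen, M. (2024). Fourier and small ball estimates for word maps on unitary groups. arXiv:2402.11108.

Brodsky, Y. (2022). Word measures on unitary groups: improved bounds for small representations. arXiv:2208.11957.

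Character estimates in compact Lie groups and $L^q$-mixing of word measures (2026). arXiv:2612.09211.

Chen, C.-F., Garza-Vargas, J., Tropp, J. A. and van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Collins, B. and Matsumoto, S. (2009). On some properties of orthogonal Weingarten functions. *Journal of Mathematical Physics*, Vol. 50, 113516.

Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, Vol. 264, 773-795.

Eaton, M. L. and Muirhead, R. J. (2009). The "north pole problem" and random orthogonal matrices. *Statistics and Probability Letters*, Vol. 79, 1878-1883. arXiv:0811.2678.

Gelbart, S. (1974). A theory of Stiefel harmonics. *Transactions of the American Mathematical Society*, Vol. 192, 29-50.

Goodman, R. and Wallach, N. R. (2009). *Symmetry, Representations, and Invariants*. Springer, New York.

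Louder, L. and Wilton, H. (2017). Stackings and the $W$-cycles conjecture. *Canadian Mathematical Bulletin*, Vol. 60, 604-612.

Louder, L. and Wilton, H. (2022). Negative immersions for one-relator groups. *Duke Mathematical Journal*, Vol. 171, 547-594.

Magee, M. (2025). Random unitary representations of surface groups II: the large $n$ limit. *Geometry and Topology*, Vol. 29.

Magee, M. and Puder, D. (2019). Matrix group integrals, surfaces, and mapping class groups I: $U(n)$. *Inventiones Mathematicae*, Vol. 218, 341-411.

Magee, M. and Puder, D. (2024). Matrix group integrals, surfaces, and mapping class groups II: $O(n)$ and $Sp(n)$. *Mathematische Annalen*, Vol. 388.

Magee, M. and de la Salle, M. (2024). Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations. arXiv:2409.03626.

Marzetta, T. L., Hassibi, B. and Hochwald, B. M. (2002). Structured unitary space-time autocoding constellations. *IEEE Transactions on Information Theory*, Vol. 48, 942-950.

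Nazarov, M. (1996). Young's orthogonal form for Brauer's centralizer algebra. *Journal of Algebra*, Vol. 182, 664-693.

Puder, D. (2014). Primitive words, free factors and measure preservation. *Israel Journal of Mathematics*, Vol. 201, 25-73.

Puder, D. and Parzanchevski, O. (2015). Measure preserving words are primitive. *Journal of the American Mathematical Society*, Vol. 28, 63-97.

Schröder, M. and Timme, M. (2019). Asymmetry in repeated isotropic rotations. *Physical Review Research*, Vol. 1. arXiv:2106.01349.

Schützenberger, M.-P. (1959). Sur l'équation $a^{2+n}=b^{2+m}c^{2+p}$ dans un groupe libre. *Comptes Rendus de l'Académie des Sciences*, Vol. 248, 2435-2436.

Shomroni, Y. and Ta Shma, N. (2026). Probabilistic Hanna Neumann conjectures. arXiv:2601.00053.

Stallings, J. R. (1983). Topology of finite graphs. *Inventiones Mathematicae*, Vol. 71, 551-565.

Ta Shma, N. (2026). Cycle counting and character expectations using alternating structures. arXiv:2608.27593.

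Weyl, H. (1946). *The Classical Groups*, second edition. Princeton University Press, Princeton.
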